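\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}
\title{Efficient Inference for the Functional Parameters\\ of ODE Survival Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, He, Xu and Zhu proposed a spline sieve maximum likelihood estimator for survival models whose cumulative hazard solves $\Lambda'=\exp\{x^T\beta+z^T\gamma(t)+g(\Lambda)\}$, with $\gamma$ and $g$ unknown. They obtained efficiency for $\beta$ under assumptions on the score operators, and left the distribution theory for $\gamma$ and $g$ open. We develop that theory under explicit conditions on the covariates and the censoring. The estimators of $\beta$, of the integrals of $\gamma$ and $g$, and of the conditional survival function converge jointly at rate $\sqrt n$ and are efficient as processes. This requires no undersmoothing, and we assume neither smooth least favorable directions nor nonsingular information. We determine exactly when time-varying effects make the scale of $\beta$ regularly estimable. At interior points, the estimators of $\gamma$ and $g$ are asymptotically normal and independent, each at its own nonparametric rate.
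\end{abstract}

\section{Introduction}

A regression analysis of censored event times usually reports more than regression coefficients. It also reports survival curves, describes how effects change over time, and checks whether a simpler model would suffice. Each of these tasks needs the sampling distribution of an estimated function.

Tang, He, Xu and Zhu (2023), henceforth THXZ, placed the Cox, accelerated failure time (AFT), linear transformation and time-varying coefficient models in one class defined by an ordinary differential equation (ODE). Their main result, Theorem 2, states that a spline sieve maximum likelihood estimator (MLE) of the regression coefficients is efficient when both the transformation and the error distribution are unknown. It assumes two non-collinearity inequalities, (C5) and (C6), the existence of smooth least favorable directions, (C7), and nonsingular efficient information, (C8). They construct the directions in (C7) only when one of the two functions is known. Their Discussion names the distribution theory of the functional parameters as an open problem.

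This paper strengthens their theorem in three ways.
\begin{itemize}
\item We prove an efficient functional central limit theorem for the sieve MLE, together with the validity of a weighted bootstrap (Theorem~\ref{t2}). It includes time-varying coefficients and allows the rate-optimal numbers of knots.
\item We replace (C5)--(C8) by conditions on the design. Only one covariate has to be continuous. The required H\"older orders of $\gamma$ and $g$ fall from $p_1\ge2$, $p_2\ge3$ to $p_1>3/2$, $p_2\ge2$. We also characterize when the whole of $\beta$ has positive information (Theorem~\ref{t1}).
\item We derive uniform linear expansions and pointwise normal limits for $\hat\gamma$ and $\hat g$ (Theorem~\ref{t3}). They show that the smoother function can be estimated faster than the joint rate in Theorem 1 of THXZ.
\end{itemize}

The difficulties lie at the ends of the domain of $g$. Near zero, the information inequality controls a least favorable direction only in $L_2$. Near the largest attainable cumulative hazard, the information about $g$ vanishes. We handle both by projecting the direction onto a space that is discretized below a cut point and unrestricted above it, and then averaging over the cut point.

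Section 2 describes the model and earlier work, Section 3 defines the estimator, and Section 4 states the results. The proofs are in the Supplemental Material.

\section{The ODE Framework}

\subsection{The model}

Let $T$ be an event time and $\xi=(X,Z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ the covariates, where $Z_1\equiv1$. For $\theta=(\beta,\gamma,g)$, the conditional cumulative hazard solves
\begin{equation}\label{ode}
\partial_t\Lambda_\theta(t,\xi)=e^{\psi_\theta(t,\xi)},\qquad
\psi_\theta=X^T\beta+Z^T\gamma(t)+g(\Lambda_\theta),\qquad \Lambda_\theta(0,\xi)=0 .
\end{equation}
Here $e^{\gamma_1}$ is the baseline function and $\gamma_2,\dots,\gamma_{d_2}$ are time-varying effects. Separating variables gives
\begin{equation}\label{sep}
H(\Lambda_\theta)=e^{X^T\beta}R_Z(t),\qquad H(u)=\int_0^ue^{-g},\qquad R_z(t)=\int_0^te^{z^T\gamma}.
\end{equation}
For $d_2=1$ this is the linear transformation model. Its transformation is $\log R$, and $H$ determines its error distribution. A constant $g$ gives the Cox model and a constant $\gamma$ gives the AFT model.

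\subsection{Related results and their scope}

When $g$ is known, Zeng and Lin (2006) give efficient likelihood inference for transformation models. Murphy and Sen (1991) and Martinussen, Scheike and Skovgaard (2002) treat integrated time-varying effects in the Cox model. When $\gamma$ is known, Ding and Nan (2011) give an efficient sieve MLE of $\beta$.

With both functions unknown, Horowitz (1996), Ye and Duan (1997), and G{\o}rgens and Horowitz (1999) construct $\sqrt n$-consistent estimators of the transformation and the error distribution, without efficiency results. Meng, Tang, Xu and Zhu (2025) extend the approach of THXZ to recurrent events. They keep analogues of (C5) and (C6), and their limit theorem concerns $\beta$. Zhou, Su, Zhong and Yang study ODE survival models with a functional covariate, including a confidence band for its coefficient. We know of no earlier efficient process limit for the two unknown functions in \eqref{ode}.

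Several of our tools are established ones. Riesz representers and perturbation by convex combinations come from Shen (1997), and sieve representers appear in Chen, Liao and Sun (2014). Theorem~\ref{t3} parallels the local spline theory of Huang (2003) and the oracle property of Horowitz and Mammen (2004). The weighted bootstrap follows Ma and Kosorok (2005).

\section{Maximum Likelihood Estimation}

Let $C$ be a censoring time and $\tau$ the end of follow-up. We observe $n$ independent copies of $W=(Y,\Delta,\xi)$, where $Y=\min(T,C,\tau)$ and $\Delta=\one\{T\le\min(C,\tau)\}$. One observation has log-likelihood
\[
l_\theta=\Delta\,\psi_\theta(Y,\xi)-\Lambda_\theta(Y,\xi).
\]
A subscript $0$ marks true values. Put $\mu=\operatorname{ess\,sup}\Lambda_0(\tau,\xi)$ and fix $\bar\mu>\mu$.

Divide $[0,\tau]$ and $[0,\bar\mu]$ into $K_1$ and $K_2$ equal cells. On each interval use splines with simple knots and a fixed order of at least $\max(3,p_1,p_2)$, where $p_1,p_2$ appear in (B4) below. Extend $g$ as a constant beyond $\bar\mu$. The sieve $\Theta_n$ consists of the $\theta$ with spline $\gamma$ and $g$ such that
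\begin{equation}\label{sieve}
\int_0^\tau\gamma_1=0,\qquad |\beta|,\ \|\gamma\|_\infty,\ \|g\|_\infty,\ \|g'\|_\infty\le M_0 .
\end{equation}
Here $M_0$ is any constant for which $\theta_0$ satisfies the inequalities strictly. If $\beta_{01}$ is known, we also set $\beta_1=\beta_{01}$. The estimator $\hat\theta$ maximizes $\Pn l_\theta$ over this compact set.

This is the estimator of THXZ with explicit bounds; their proofs also treat the fitted functions and the derivatives of $\hat g$ as bounded. The first constraint in \eqref{sieve} only decides how a constant is shared between $\gamma_1$ and $g$.

For resampling, let $\omega_1,\omega_2,\dots$ be i.i.d., bounded, nonnegative and independent of the data, with mean and variance one. Let $\hat\theta^\omega$ maximize $\sum_i\omega_il_\theta(W_i)$ over $\Theta_n$.

\section{Theoretical Properties}

Write $\xi_-$ for the covariates other than $X_1$, and $\varphi_z(t)=\log\int_0^te^{z^T\gamma_0}$. We use the following conditions.
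\begin{itemize}
\item[(B1)] $\xi$ is bounded, $E(ZZ^T)$ and $E\operatorname{Var}(X\mid Z)$ are nonsingular, and $\beta_{01}\ne0$.
\item[(B2)] $T$ and $C$ are independent given $\xi$, and $\Pr(C\ge\tau\mid\xi)$ is bounded away from zero.
\item[(B3)] Given $\xi_-$, the covariate $X_1$ has a density whose total variation on $\mathbb R$ is bounded by a constant. A version of $\Pr(C\ge t\mid\xi)$ is Lipschitz in $(t,X_1)\in[0,\tau]\times\mathbb R$, uniformly in $\xi_-$.
\item[(B4)] $\gamma_0$ is H\"older of order $p_1>3/2$ on $[0,\tau]$, with $\int_0^\tau\gamma_{01}=0$. The function $g_0$ is H\"older of order $p_2\ge2$ on $[0,\bar\mu]$. Order $2$ means a Lipschitz derivative.
\item[(B5)] Either (a) $\beta_{01}$ is known, or (b) $\beta_{01}$ is unknown and no $v\in L_2[0,\tau]^{d_2}$ satisfies $\varphi_Z(t)=Z^Tv(t)$ almost everywhere.
\end{itemize}
Case (a) with $d_2=1$ is the setting of Theorem 2 of THXZ. We take $K_j\asymp n^{\nu_j}$, where
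\begin{equation}\label{knots}
\frac1{2p_j+1}\le\nu_j<\frac14\quad(j=1,2),\qquad \nu_1<2\nu_2 .
\end{equation}
For every pair $(p_1,p_2)$ in (B4), this holds with $\nu_1=\nu_2=1/(2\min_jp_j+1)$.

Let $\lambda_0=e^{\psi_0}$ and $y(t,\xi)=\Pr(Y\ge t\mid\xi)$, and define
\[
d\rho=y\lambda_0\,dt\,dP(\xi),\qquad A(t)=E(ZZ^Ty\lambda_0),\qquad \pi(u)=\Pr\{\Lambda_0(Y,\xi)\ge u\}.
\]
For a direction $h=(b,v,w)$, differentiating \eqref{sep} gives $\dot\Lambda_\theta[h]=e^{g(\Lambda_\theta)}J_\theta[h]$, where
\[
J_\theta[h]=\int_0^t(X^Tb+Z^Tv)e^{X^T\beta+Z^T\gamma}\,ds+\int_0^{\Lambda_\theta}e^{-g}w\,du .
\]
The derivatives of the log hazard and the log-likelihood are
\begin{align*}
\dot\psi_\theta[h]&=X^Tb+Z^Tv(t)+w(\Lambda_\theta)+g'(\Lambda_\theta)\dot\Lambda_\theta[h],\\
\dot l_\theta[h]&=\Delta\dot\psi_\theta[h](Y,\xi)-\int_0^Y\dot\psi_\theta[h]e^{\psi_\theta}dt .
\end{align*}
With the martingale $M(t)=\Delta\one\{Y\le t\}-\Lambda_0(t\wedge Y,\xi)$, we have $\dot l_0[h]=\int\dot\psi_0[h]\,dM$. The information form is therefore
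\[
I(h,\tilde h)=P\,\dot l_0[h]\dot l_0[\tilde h]=\int\dot\psi_0[h]\dot\psi_0[\tilde h]\,d\rho .
\]
Let $\cH$ be the Hilbert space of directions with $\int_0^\tau v_1=0$, with $b_1=0$ if $\beta_{01}$ is known, and with finite norm
\[
\|h\|^2=|b|^2+\int_0^\tau|v|^2dt+\int_0^\mu w^2\pi\,du .
\]

\begin{theorem}[Information]\label{t1}
Assume (B1)--(B4). If (B5) holds, then $I(h,h)\asymp\|h\|^2$ on $\cH$. If (B5) fails, some $h\in\cH$ with $b=\beta_0$ has $I(h,h)=0$, so the efficient information for $\beta$ is singular.
\end{theorem}

Under (B5), each bounded linear functional $L$ on $\cH$ thus has a representer $h_L$ with $L(h)=I(h_L,h)$. Fix $u_0<\mu$, and let $\cL$ consist of the functionals
\[
h\mapsto b_j,\qquad h\mapsto\int_0^tv_j\quad(0\le t\le\tau),\qquad h\mapsto\int_0^uw\quad(0\le u\le u_0).
\]

\begin{theorem}[Efficient weak convergence]\label{t2}
Assume (B1)--(B5) and \eqref{knots}.
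\begin{itemize}
\item[(i)] For every $L\in\cL$,
\[
\sqrt n\,L(\hat\theta-\theta_0)=\sqrt n\,\Pn\dot l_0[h_L]+o_p(1).
\]
The left side converges weakly in $\ell^\infty(\cL)$ to a tight centered Gaussian process with covariance $I(h_L,h_{L'})$, and $(L\hat\theta)_{L\in\cL}$ is semiparametrically efficient. In particular, $\hat\beta$ is asymptotically normal and efficient.
\item[(ii)] The plug-in estimators of $R_z(t)$ for $t\le\tau$, of $H(u)$ for $u\le u_0$, and of $e^{-\Lambda_0(t,\xi)}$ on $\{\Lambda_0\le u_0\}$ converge weakly at rate $\sqrt n$ in the uniform norm and are efficient. The covariates range over their support, and the convergence is joint with (i).
\item[(iii)] For any fixed number of independent weight sequences, the processes $\sqrt n\,L(\hat\theta^\omega-\hat\theta)$ and the process in (i) converge jointly to independent copies of the same limit. The same holds for the quantities in (ii).
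\end{itemize}
\end{theorem}

For the local theory, let $\Pi_1$ be the projection onto vector splines under the inner product $\int v^TA\tilde v\,dt$. Write $\Pi_1v(t)=\int\cK_1(t,s)A(s)v(s)\,ds$. For a knot $m<\mu$, define $\Pi_2$ and $\cK_2$ in the same way on $[0,m]$ with weight $\pi$, and put $\cK_2=0$ outside $[0,m]^2$.

\begin{theorem}[Local distribution of $\hat\gamma$ and $\hat g$]\label{t3}
Assume in addition that $2\max_j\nu_j<3\min_j\nu_j$. Let $U_1\subset(0,\tau)$ and $U_2\subset(0,\mu)$ be compact intervals, and let the knot $m=m_n$ converge to a point of $(\max U_2,\mu)$. For some $c>0$, uniformly in $t\in U_1$ and $u\in U_2$,
\begin{align*}
(\hat\gamma-\Pi_1\gamma_0)(t)&=\Pn\int\cK_1(t,s)Z\,dM(s)+O_p\big(n^{-c}\sqrt{K_1/n}\big),\\
(\hat g-\Pi_2g_0)(u)&=\Pn\int\cK_2(u,\Lambda_0(s,\xi))\,dM(s)+O_p\big(n^{-c}\sqrt{K_2/n}\big).
\end{align*}
The projection errors are uniformly $O(K_j^{-p_j})$. The eigenvalues of $\cK_1(t,t)$ are of order $K_1$, and $\cK_2(u,u)\asymp K_2$. For fixed $t$ and $u$,
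\[
\sqrt n\,\Big(\cK_1(t,t)^{-1/2}(\hat\gamma-\Pi_1\gamma_0)(t),\ \ \cK_2(u,u)^{-1/2}(\hat g-\Pi_2g_0)(u)\Big)
\]
converges to the standard normal law on $\mathbb R^{d_2+1}$. If $\nu_j>1/(2p_j+1)$, the corresponding projection may be replaced by the true function in this limit.
\end{theorem}

For example, take $(p_1,p_2)=(2,3)$ and $(\nu_1,\nu_2)=(1/5,1/7)$. A single fit is then efficient in the sense of Theorem~\ref{t2}, estimates $\gamma_0(t)$ at rate $n^{-2/5}$, and estimates $g_0(u)$ at rate $n^{-3/7}$. The joint $L_2$ bound of THXZ is $n^{-2/5}$.

\begin{remark}\normalfont
Condition (C5) of THXZ requires the conditional variance of $(X_2,\dots,X_{d_1})$ to dominate a fixed multiple of its conditional second moment, where the conditioning includes $X^T\beta_0$. Suppose $d_1\ge2$, the support of $X$ is a box, and no coefficient is zero. Near the two extremes of $X^T\beta_0$ the variance tends to zero, while at one of them at least the second moment does not. So (C5) fails. Their extension to time-varying effects, (C5$'$), imposes the same inequality on all of $X$, and the direction $\beta_0$ shows that it cannot hold when $\beta_0\neq0$. Our results cover both situations.
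\end{remark}

\begin{remark}\normalfont
Up to a constant, $\varphi_z(\tau)$ is a cumulant generating function in $(z_2,\dots,z_{d_2})$. Hence (B5)(b) holds if the support of these covariates has an interior point and some $\gamma_{0j}$, $j\ge2$, is not constant. It fails if $Z$ is a saturated coding of a factor, however strongly the effects vary.
\end{remark}

\begin{remark}\normalfont
The restriction $u_0<\mu$ is necessary. We show below that $\pi(u)\lesssim\mu-u$. Thus $h\mapsto\int_0^\mu w$ is unbounded on $\cH$, and its information bound is infinite.
\end{remark}

\section{Discussion}

Theorem~\ref{t2} supplies simultaneous bands for survival curves and integrated effects. It also supplies the null distributions needed for model checking. Constancy of $g_0$ on $[0,u_0]$, as in the Cox model, can be tested with
\[
\sqrt n\sup_{u\le u_0}\Big|\int_0^u\hat g-\frac u{u_0}\int_0^{u_0}\hat g\Big|,
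\]
using critical values computed from $\hat g^\omega-\hat g$. The same statistic for $\hat\gamma_j$ tests the AFT model or the constancy of an effect.

Our hypotheses and those of THXZ are not nested. Condition (B3) is additional, and their theorem allows some knot sequences that grow more slowly than \eqref{knots}. Like them, we take $\gamma_0$ and $g_0$ to be bounded near zero, so fixing $\beta_{01}$ restricts the model. We do not claim that the smoothness and knot thresholds are sharp.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Chen, X., Liao, Z. and Sun, Y. (2014). Sieve inference on possibly misspecified semi-nonparametric time series models. \emph{J. Econometrics} 178, 639--658.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Ann. Statist.} 39, 3032--3061.

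G{\o}rgens, T. and Horowitz, J. L. (1999). Semiparametric estimation of a censored regression model with an unknown transformation of the dependent variable. \emph{J. Econometrics} 90, 155--191.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64, 103--137.

Horowitz, J. L. and Mammen, E. (2004). Nonparametric estimation of an additive model with a link function. \emph{Ann. Statist.} 32, 2412--2443.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. \emph{Ann. Statist.} 31, 1600--1635.

Ma, S. and Kosorok, M. R. (2005). Robust semiparametric M-estimation and the weighted bootstrap. \emph{J. Multivariate Anal.} 96, 190--217.

Martinussen, T., Scheike, T. H. and Skovgaard, I. M. (2002). Efficient estimation of fixed and time-varying covariate effects in multiplicative intensity models. \emph{Scand. J. Statist.} 29, 57--74.

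Meng, B., Tang, W., Xu, G. and Zhu, J. (2025). Recurrent event analysis with ordinary differential equations. arXiv:2507.20396.

Murphy, S. A. and Sen, P. K. (1991). Time-dependent coefficients in a Cox-type regression model. \emph{Stochastic Process. Appl.} 39, 153--180.

Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press.

Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25, 2555--2591.

Tang, W., He, K., Xu, G. and Zhu, J. (2023). Survival analysis via ordinary differential equations. \emph{J. Amer. Statist. Assoc.} 118. Numbering follows arXiv:2009.03449.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Ye, J. and Duan, N. (1997). Nonparametric $n^{-1/2}$-consistent estimation for the general transformation models. \emph{Ann. Statist.} 25, 2682--2717.

Zeng, D. and Lin, D. Y. (2006). Efficient estimation of semiparametric transformation models for counting processes. \emph{Biometrika} 93, 627--640.

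Zhou, H., Su, W., Zhong, Q. and Yang, Y. Semiparametric inference for functional survival models. \emph{Statistica Sinica}, preprint 2024-0180.
\par}

\newpage
\begin{center}\Large\bf Supplemental Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation and Preliminary Facts}

Write $\|\cdot\|_\rho$ for the $L_2(\rho)$ norm. Let $|h|_2$ be the norm $\|h\|$ with $\pi\,du$ replaced by Lebesgue measure on $[0,\bar\mu]$. A function given only on $[0,\mu)$ is extended by zero. Put
\[
K=\max(K_1,K_2),\quad \delta=\sqrt{K\log n/n},\quad \varepsilon=K\delta+K_2^{-1},\quad \eta=K_2^{-1}\sqrt{\log n}.
\]
By \eqref{knots}, for some $c>0$,
\begin{equation}\label{rates}
K_j^{-p_j-1/2}\lesssim n^{-1/2},\qquad K^{3/2}\delta\to0,\qquad (\varepsilon+\eta)\delta\lesssim n^{-1/2-c}.
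\end{equation}

\paragraph{The design.}
Assume without loss of generality that $\beta_{01}>0$. Let $V=X^T\beta_0$ and let $f$ be its conditional density given $\xi_-$. By (B3), $f$ has uniformly bounded variation and is therefore bounded. Put $q_0=e^{g_0}$ and $\sigma=\log H_0$. Then
\[
\sigma(\Lambda_0)=V+\varphi_Z(t),\qquad \sigma'(u)\asymp1/u,\qquad \varphi_Z'(t)\asymp1/t,\qquad \Lambda_0\asymp t .
\]
On the event $\{u\le\Lambda_0(\tau,\xi)\}$, let $t_u$ solve $\Lambda_0(t_u,\xi)=u$. It follows that $\Lambda_0(t,\xi)$ has density $\lesssim1/t$ and that $t_u$ has subdensity $\lesssim1/u$. The functions $y$ and $\lambda_0$ are bounded above and away from zero, and are Lipschitz in $(t,V)$. Hence $d\rho\asymp dt\,dP$, and $A$ is Lipschitz and uniformly positive definite.

For a function $F(t,\xi)$ define
\[
\langle F\rangle(u)=E\big[(yF)(t_u,\xi)\,\one\{u\le\Lambda_0(\tau,\xi)\}\big].
\]
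Then $\int F\,G(\Lambda_0)\,d\rho=\int\langle F\rangle G\,du$, $\langle1\rangle=\pi$, and $\|\langle F\rangle\|_2\le\|F\|_\rho$.

Suppose $F$ is bounded and absolutely continuous in $t$. The integrand above is then absolutely continuous in $u$, except for one jump at $\Lambda_0(\tau,\xi)$, a variable with bounded density. So $\langle F\rangle$ is absolutely continuous on $[0,\infty)$, and
\begin{equation}\label{ac}
|\langle F\rangle'|\lesssim\|F\|_\infty+\langle|\partial_tF|\rangle .
\end{equation}
In particular $\pi$ is Lipschitz. It is nonincreasing, positive on $[0,\mu)$ and zero afterwards. Since $\pi(u)\asymp\Pr\{\Lambda_0(\tau,\xi)\ge u\}$, the probability integral transform gives the first bound below. Monotonicity gives the second:
\begin{equation}\label{tail}
E\,\pi(\Lambda_0(\tau,\xi))^{-1/2}\lesssim1,\qquad \int_0^uw^2\le\|h\|^2/\pi(u).
\end{equation}
By Gronwall's inequality, for $F$ integrable in $t$,
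\begin{equation}\label{gron}
|F-G|\lesssim\int_0^t|F|\,ds\quad\Longrightarrow\quad |F|\lesssim|G|+\int_0^t|G|\,ds\ \text{ and }\ \|F\|_\rho\asymp\|G\|_\rho .
\end{equation}
We write $\Phi[h]=X^Tb+Z^Tv(t)+w(\Lambda_0)$ and $h_c=(0,e_1,-1)$, where $e_j$ is a coordinate vector. The likelihood is constant along $h_c$.

\paragraph{Splines.}
We use the following standard facts for a partition with $K_j$ cells (Schumaker, 2007, Chapters 4 and 6). On one cell, the supremum of a spline, its largest active B-spline coefficient, and $K_j^{1/q}$ times its $L_q$ norm are comparable. Differentiation increases these norms by a factor $O(K_j)$.

There is a linear quasi-interpolant $Q$, bounded on $L_2$ and $L_\infty$, whose value on a cell $B$ depends only on an $O(1/K_j)$-neighborhood $\tilde B$ and which reproduces splines. It satisfies
\[
\sup_B|G-QG|\lesssim\osc_{\tilde B}G,\qquad \|G-QG\|_1\lesssim\TV(G)/K_j,\qquad \TV(QG)\lesssim\TV(G).
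\]
If $G$ is H\"older of order $p_j$, then $\|(G-QG)^{(i)}\|_\infty\lesssim K_j^{i-p_j}$ for $i=0,1$.

A positive definite band matrix $\Gamma$ with bounded bandwidth and condition number satisfies $|(\Gamma^{-1})_{ii'}|\lesssim\|\Gamma^{-1}\|e^{-c|i-i'|}$ (Demko, Moss and Smith, 1984). The B-spline Gram matrices for $\Pi_1$ and $\Pi_2$ have eigenvalues of order $1/K_j$, uniformly for $m$ in a compact subset of $(0,\mu)$. Therefore $\cK_j$ is of order $K_j$ on the diagonal, and
\begin{equation}\label{decay}
|\cK_j(t,s)|\lesssim K_je^{-cK_j|t-s|}.
\end{equation}
So $\Pi_j$ is bounded on $L_1$ and $L_\infty$, and the errors $\Pi_1\gamma_0-\gamma_0$ and $\Pi_2g_0-g_0$ are uniformly $O(K_j^{-p_j})$.

We also need a \emph{local stability} property. Fix $a>0$ and let $\|G\|_2\lesssim1$. If $G$ is bounded to the right of $a/2$, then $\Pi_jG$ is bounded to the right of $a$. The same holds for bounded variation. Indeed, by \eqref{decay} the part of $G$ on $[0,a/2]$ contributes an exponentially small spline there. For the other part $G_1$, boundedness follows from \eqref{decay}, and
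\[
\TV(\Pi_jG_1)\lesssim\TV(QG_1)+K_j\|\Pi_j(G_1-QG_1)\|_1\lesssim\TV(G_1).
\]

\paragraph{Empirical processes.}
From now on $\Pn F=n^{-1}\sum_i\omega_iF(W_i)$, with either $\omega_i\equiv1$ or the bootstrap weights, and $\hat\theta$ is the corresponding maximizer. Suppose a class of functions is bounded by $B_n\ge1$ and is covered by $e^{O(d\log n)}$ uniform balls of radius $1/n$, where $d\ge1$. Bernstein's inequality and a union bound show that, with probability tending to one, every member satisfies
\begin{equation}\label{emp}
|(\Pn-P)F|\lesssim\sqrt{PF^2\,d\log n/n}+B_n\,d\log n/n .
\end{equation}
Unless stated otherwise we take $d=K$. This applies to classes indexed by $O(K)$ coefficients whose range and Lipschitz constants are polynomial in $n$.

\section{Proof of Theorem \ref{t1}}

Since $\dot\psi_0[h]=\Phi[h]+g_0'(\Lambda_0)\int_0^t\dot\psi_0[h]\,d\Lambda_0$, \eqref{gron} gives $I(h,h)\asymp\Xi^2$, where $\Xi=\|\Phi[h]\|_\rho$. Clearly $\Xi\lesssim\|h\|$.

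For the reverse bound, put $c_1=b_1/\beta_{01}$, $S=V+\varphi_Z(t)$ and $\tilde w(s)=w(\sigma^{-1}(s))+c_1s-c_0$, with $c_0$ chosen below. Then
\[
\Phi[h]=\tilde w(S)+\chi,\qquad \chi=X^T(b-c_1\beta_0)+Z^Tv(t)+c_0-c_1\varphi_Z(t),
\]
and $\chi$ does not involve $X_1$. Let $V'$ be an independent copy of $V$ given $\xi_-$, and put $S'=V'+\varphi_Z(t)$. Taking differences gives
\begin{equation}\label{diff}
E\int_0^\tau\{\tilde w(S)-\tilde w(S')\}^2dt\lesssim\Xi^2 .
\end{equation}

\emph{Step 1: small values of $S$.} A density of bounded variation is bounded below on some rational interval. By countability, there is a fixed interval, of length $2\ell$ say, on which $f$ exceeds a fixed positive constant for a set of $\xi_-$ of positive probability. Restrict \eqref{diff} to this set and substitute $s=S$, for which $dt\asymp e^sds$. For some fixed $s_0$ we obtain
\[
\int_{-\infty}^{s_0}\int_0^\ell\{\tilde w(s+x)-\tilde w(s)\}^2e^s\,dx\,ds\lesssim\Xi^2 .
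\]
Let $\bar w_i$ be the mean of $\tilde w$ on $B_i=(s_0-(i+1)\ell/2,\ s_0-i\ell/2]$. Then
\[
\sum_{i\ge0}e^{-i\ell/2}\Big\{\int_{B_i}(\tilde w-\bar w_i)^2+(\bar w_{i+1}-\bar w_i)^2\Big\}\lesssim\Xi^2 .
\]
Choose $c_0$ so that $\bar w_0=0$. We have
\[
e^{-i\ell/4}|\bar w_i|\le\sum_{j<i}e^{-(i-j)\ell/4}\,e^{-j\ell/4}|\bar w_{j+1}-\bar w_j|,
\]
so Young's inequality yields $\int_{-\infty}^{s_0}\tilde w^2e^sds\lesssim\Xi^2$.

\emph{Step 2: the remaining values.} Define
\[
\mathcal E(s)=E\int_0^\tau\tilde w(S)^2\one\{S\le s\}dt\asymp\int_{-\infty}^s\tilde w(x)^2e^x\Pr\{V+\varphi_Z(\tau)\ge x\}\,dx .
\]
Requiring $V$ to exceed its conditional median reduces the last probability by a factor of at most two. With conditional probability $1/4$, $V'$ lies below the lower conditional quartile. On these two events $S'\le S-\ell'$, where $\ell'=1/(4\sup f)$. Thus \eqref{diff} gives
\[
\mathcal E(s)\lesssim\Xi^2+\mathcal E(s-\ell').
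\]
Step 1 bounds $\mathcal E(s_0)$, and finitely many iterations reach $s=\sigma(\mu)$. Hence $\|\tilde w(S)\|_\rho\lesssim\Xi$, and so $\|\chi\|_\rho\lesssim\Xi$.

\emph{Step 3: the other components.} Taking the variance of $\chi$ given $Z$ shows that $|b-c_1\beta_0|\lesssim\Xi$. Therefore $\|Z^T(v+c_0e_1)-c_1\varphi_Z\|_\rho\lesssim\Xi$. In case (a), $c_1=0$. In case (b), $\varphi_Z$ has positive distance from the closed subspace $\{Z^Tv:v\in L_2\}$, so $|c_1|\lesssim\Xi$. In both cases $|b|+\|v+c_0e_1\|_2\lesssim\Xi$. Since $\int v_1=0$, we get $\|v\|_2\lesssim\Xi$. Finally, $w(\Lambda_0)=\Phi[h]-X^Tb-Z^Tv$ gives $\|h\|\lesssim\Xi$.

If (B5) fails, take $v$ with $Z^Tv=\varphi_Z$. The direction $(\beta_0,v,-\sigma)$ has finite norm and $\Phi=0$. Adding a multiple of $h_c$ places it in $\cH$. \qed

\section{Proofs of Theorems \ref{t2} and \ref{t3}}

\subsection{Lemmas}

Let $\theta_n=(\beta_0,\gamma_n,g_n)$ be the quasi-interpolant of $\theta_0$, with the first coordinate of $\gamma_n$ centered. For large $n$ it satisfies the bounds in \eqref{sieve} with a fixed margin, and it is uniformly within $O(\delta)$ of $\theta_0$. For $\theta\in\Theta_n$, write $k=(k_b,k_v,k_w)=\theta-\theta_0$ and $\bar\psi=\psi_\theta-\psi_0$.

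\begin{lemma}[Preliminary rate]\label{l1}
On $\Theta_n$ we have $\|\bar\psi\|_\rho\asymp\|k\|$. With probability tending to one, $\|\hat\theta-\theta_0\|\lesssim\delta$.
\end{lemma}

\begin{proof}
All log hazards are uniformly bounded, so
\[
|\bar\psi-\Phi[k]|=|g(\Lambda_\theta)-g(\Lambda_0)|\lesssim\int_0^t|\bar\psi|\,ds .
\]
The first claim follows from \eqref{gron} and Theorem~\ref{t1}. Next,
\[
P(l_0-l_\theta)=\int(e^{\bar\psi}-1-\bar\psi)\,d\rho\asymp\|k\|^2,\qquad P(l_\theta-l_0)^2\lesssim\|k\|^2 .
\]
Apply \eqref{emp} to the class $\{l_\theta-l_0\}$. The inequality $\Pn l_{\hat\theta}\ge\Pn l_{\theta_n}$ then gives $\|\hat\theta-\theta_0\|^2\lesssim\delta\|\hat\theta-\theta_0\|+\delta^2$.
\end{proof}

Fix $t_1\in(0,\tau)$ and $u_1\in(0,\mu)$ with $\Lambda_0(t_1,\xi)\le u_1$ almost surely. Because $\lambda_0$ is bounded below, both may be taken arbitrarily close to their upper limits. Put
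\[
|h|_*=|h|_2+\sup_{t\ge t_1}|v(t)|+\sup_{u\ge u_1}|w(u)| .
\]

\begin{lemma}[Linearized score equations]\label{l2}
Uniformly over spline directions $h$ with $|h|_*\le1$, and with $b_1=0$ in case (a),
\[
I(\hat\theta-\theta_0,h)=\Pn\dot l_0[h]+O_p(\varepsilon\delta).
\]
\end{lemma}

\begin{proof}
Subtracting a multiple of $h_c$, we may assume $h\in\cH$. Steps 1--3 hold uniformly over $\theta\in\Theta_n$ with $\|k\|\lesssim\delta$.

\emph{Step 1: the argument of $g$.} Since $H'\asymp1$, \eqref{sep} and \eqref{tail} give
\[
|\Lambda_\theta-\Lambda_0|\lesssim|k_b|+\|k_v\|_1+\int_0^{\Lambda_0}|k_w|,\qquad |\Lambda_\theta-\Lambda_0|\le a(\Lambda_0),
\]
where $a(u)$ is a constant multiple of $\delta\pi(u)^{-1/2}$. Note that $\|a(\Lambda_0)\|_\rho\lesssim\delta$. The first bound is also $O(a(u)+\mu-u)$ for every $u<\mu$, so it tends to zero uniformly. Thus $\Lambda_\theta<\bar\mu$ for large $n$. On $[0,\bar\mu]$ the derivative $g'$ is Lipschitz with constant $O(K)$, so \eqref{emp} applies to the score classes below.

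Define the bounded function
\[
D(u)=\sup\{|g'(s)-g_0'(u)|:\ s\in[0,\bar\mu],\ |s-u|\le a(u)\}.
\]
We claim that
\begin{equation}\label{D}
\int D^2\pi\,du\lesssim\varepsilon^2 .
\end{equation}
Let $\ell=\bar\mu/K_2$. The set $\{a>\ell\}$ has $\pi\,du$-measure $O(K^2\delta^2)$. On the set $\{u:\pi(u+2\ell)<\pi(u)/2\}$, the Lipschitz property gives $\pi\lesssim\ell$. If $u_*$ is the infimum of this set, its measure is at most
\[
2\int_{u_*}^\infty\{\pi(u)-\pi(u+2\ell)\}\,du\le4\ell\pi(u_*)\lesssim\ell^2 .
\]
Outside these two sets, we use the spline norm inequalities, the bound $\|g_n'-g_0'\|_\infty\lesssim\ell$, and the Lipschitz continuity of $g_0'$. They give
\[
D(u)^2\pi(u)\lesssim\ell^2+\ell^{-3}\int_{|s-u|\le2\ell}(g-g_n)^2\pi\,ds .
\]
Integration proves \eqref{D}.

\emph{Step 2: the change in the score.} We have $\|v\|_\infty+\|w\|_\infty\lesssim\sqrt K$, $\|w'\|_2\lesssim K$ and $|J_\theta[h]|\lesssim1$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded on $L_2$. Then
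\[
\|w(\Lambda_\theta)-w(\Lambda_0)\|_\rho^2\lesssim\int a^2(\mathcal Mw')^2\pi\,du\lesssim K^2\delta^2 .
\]
The formula for $J_\theta$, Cauchy--Schwarz and \eqref{tail} give
\[
|\dot\Lambda_\theta[h]-\dot\Lambda_0[h]|\lesssim|k_w(\Lambda_0)|+\sqrt K\,a(\Lambda_0).
\]
Together with \eqref{D}, these bounds show that $\|\dot\psi_\theta[h]-\dot\psi_0[h]\|_\rho\lesssim\varepsilon$. Hence $\dot l_\theta[h]-\dot l_0[h]$ has $L_2(P)$ norm $O(\varepsilon)$ and supremum $O(\sqrt K)$. By \eqref{emp},
\begin{equation}\label{equi}
(\Pn-P)(\dot l_\theta[h]-\dot l_0[h])=O_p(\varepsilon\delta).
\end{equation}

\emph{Step 3: the mean of the score.} Put $r=e^{\bar\psi}-1-\dot\psi_0[k]$. By Step 2,
\[
P\dot l_\theta[h]=-\int\dot\psi_\theta[h](e^{\bar\psi}-1)\,d\rho=-I(k,h)-\int\dot\psi_0[h]\,r\,d\rho+O(\varepsilon\delta).
\]
Since $\int_0^tr\,d\Lambda_0=\Lambda_\theta-\Lambda_0-\dot\Lambda_0[k]$, we can write
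\[
r=(e^{\bar\psi}-1-\bar\psi)+\{g(\Lambda_\theta)-g(\Lambda_0)-g_0'(\Lambda_0)(\Lambda_\theta-\Lambda_0)\}+g_0'(\Lambda_0)\int_0^tr\,d\Lambda_0 .
\]
So \eqref{gron} gives
\begin{equation}\label{rem}
|r|\lesssim r_*+\int_0^tr_*\,ds,\qquad r_*=\bar\psi^2+(Da)(\Lambda_0).
\end{equation}
In particular $\int|r|\,d\rho\lesssim\varepsilon\delta$. On $\{\Lambda_0>u_1\}$ we have $t>t_1$, and hence $|\dot\psi_0[h]|\lesssim1$.

On $\{\Lambda_0\le u_1\}$ we have $a(\Lambda_0)\lesssim\delta$. The spline norm inequalities for $\theta-\theta_n$ also give $|\bar\psi|\lesssim\sqrt K\delta$ there. For each $\xi$ this region is an initial time interval, so \eqref{rem} gives $\|r\one\{\Lambda_0\le u_1\}\|_\rho\lesssim\varepsilon\delta$. Combining the two regions,
\begin{equation}\label{mean}
P\dot l_\theta[h]=-I(k,h)+O(\varepsilon\delta).
\end{equation}

\emph{Step 4: the constraints.} Let $h^+=(0,0,w^+)$, where $w^+$ collects the B-spline terms of $w$ supported in $[u_1,\bar\mu]$. Because $K^{3/2}\delta\to0$, the estimators $\hat\beta$ and $\hat\gamma$ are uniformly consistent. So are $\hat g$ and $\hat g'$ on compact subsets of $[0,\mu)$. The bounds in \eqref{sieve} are therefore inactive along $h-h^+$, and $\Pn\dot l_{\hat\theta}[h-h^+]=0$ with probability tending to one.

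The function $w^+$ is bounded and its derivative is $O(K)$. Thus $\theta_n\pm c\,h^+/K\in\Theta_n$ for a fixed $c>0$. Since $\Theta_n$ is convex, the derivative of the criterion from $\hat\theta$ towards either point is nonpositive. It follows that
\[
|\Pn\dot l_{\hat\theta}[h^+]|\lesssim K\,\Pn\dot l_{\hat\theta}[\hat\theta-\theta_n].
\]
As $g-g_n$ is bounded and Lipschitz, Step 1 shows that $\dot\psi_\theta[\theta-\theta_n]$ is bounded and has $L_2(\rho)$ norm $O(\delta)$. Hence $P\dot l_\theta[\theta-\theta_n]=O(\delta^2)$, and \eqref{emp} gives the same bound for $\Pn$. So $\Pn\dot l_{\hat\theta}[h]=O_p(K\delta^2)$. Together with \eqref{equi}, \eqref{mean} and $P\dot l_0[h]=0$, this proves the lemma.
\end{proof}

We now separate the diagonal part of the information. Put $N[h]=\langle\dot\psi_0[h]-w(\Lambda_0)\rangle$. By Fubini's theorem, for $\tilde h=(0,\tilde v,\tilde w)$,
\begin{equation}\label{split}
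I(h,\tilde h)=\int_0^\tau\tilde v^T(Av+F_1[h])\,dt+\int_0^\mu\tilde w\,(\pi w+F_2[h])\,du,
\end{equation}
where
\begin{align*}
F_1[h](t)&=E\big[Zy\lambda_0(\dot\psi_0[h]-Z^Tv)\big]+E\Big[Ze^{V+Z^T\gamma_0(t)}\int_t^\tau q_0'(\Lambda_0)\dot\psi_0[h]\,y\lambda_0\,ds\Big],\\
F_2[h](u)&=N[h](u)+e^{-g_0(u)}\int_u^\mu q_0'\,(\pi w+N[h])\,ds .
\end{align*}
Both are bounded linear maps from $\cH$ to unweighted $L_2$.

\begin{lemma}[Smoothing]\label{l3}
\leavevmode
\begin{itemize}
\item[(i)] If $|h|_2\lesssim1$, then $F_1[h]$ and $F_2[h]$ are absolutely continuous away from zero, and $\|tF_1[h]'(t)\|_2+\|uF_2[h]'(u)\|_2\lesssim1$.
\item[(ii)] If also $v$ and $w$ are $O(1)$ outside each neighborhood of zero, then $N[h]$ is Lipschitz on $[a,\infty)$ with constant $O(1)$, for each fixed $a>0$.
\item[(iii)] On fixed compact subintervals of $(0,\tau)$ and $(0,\mu)$, the H\"older seminorms of order $1/2$ of $F_1[h]$ and $F_2[h]$ are $O(\|h\|)$.
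\end{itemize}
\end{lemma}

\begin{proof}
Let $|h|_2\lesssim1$. The terms containing $\int_t^\tau$ and $\int_u^\mu$ have derivatives bounded in $L_2$. The function $X^Tb+q_0'(\Lambda_0)J_0[h]$ is bounded, and its time derivative is $O(1+|\Phi[h]|)$. Its contributions therefore satisfy (i) and (ii), by direct differentiation and \eqref{ac}.

It remains to treat $E[Zy\lambda_0w(\Lambda_0)]$ and $\langle Z^Tv\rangle$. Condition on $\xi_-$, and put $u(t,x)=\sigma^{-1}(x+\varphi_Z(t))$ and $t(u,x)=\varphi_Z^{-1}(\sigma(u)-x)$. The two terms are built from integrals
\[
G_1(t)=\int\kappa(t,x)\,w(u(t,x))f(x)\,dx,\qquad G_2(u)=\int\kappa(t(u,x),x)\,v_j(t(u,x))f(x)\,dx .
\]
Here $\kappa$ is bounded and Lipschitz, and the second integrand is zero where $t(u,x)$ is undefined.

First let $\kappa,v,w$ be smooth, with $v$ and $w$ compactly supported in $(0,\tau)$ and $(0,\mu)$. We have $\partial_tu(t,x)=\varphi_Z'(t)\,\partial_xu(t,x)$ and $\partial_ut(u,x)=-\sigma'(u)\,\partial_xt(u,x)$. Differentiating and integrating by parts in $x$ gives
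\[
t|G_1'(t)|\lesssim\int|w(u(t,x))|\,\varpi(dx),\qquad u|G_2'(u)|\lesssim\int|v_j(t(u,x))|\,\varpi(dx),
\]
where $\varpi=|df|+f\,dx$ has bounded mass and bounded support. For fixed $x$, both substitutions are uniformly bi-Lipschitz. Minkowski's inequality now gives (i). Approximation extends the displayed bounds, almost everywhere, to general $\kappa,v,w$. The second of them gives (ii).

For (iii), split $w$ at a fixed point $u_2<\mu$. Choose $u_2$ beyond the given $u$-interval and beyond all values of $\Lambda_0$ on the given $t$-interval. Part (i) applies to $(b,v,w\one_{[0,u_2]})$, whose unweighted norm is $O(\|h\|)$. For the remaining direction, $\dot\psi_0$ vanishes on $\{\Lambda_0\le u_2\}$. On the given intervals, its $F_j$ then vary only through the Lipschitz factors $e^{Z^T\gamma_0(t)}$ and $e^{-g_0(u)}$.
\end{proof}

The next lemma takes the place of a smoothness assumption on least favorable directions.

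\begin{lemma}[Spline directions]\label{l4}
There are nonrandom spline directions $h_{n,L}\in\cH$ such that, uniformly in $L,L'\in\cL$:
\begin{itemize}
\item[(i)] $|h_{n,L}|_*\lesssim1$;
\item[(ii)] $\|h_{n,L}-h_L\|\to0$ and $\|h_{n,L}-h_{n,L'}\|\lesssim\|h_L-h_{L'}\|+\eta$;
\item[(iii)] $L(k)-I(h_{n,L},k)=o(n^{-1/2})$, uniformly over $\theta\in\Theta_n$ with $\|k\|\lesssim\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $L(h)=r_0^Tb+\int r_1^Tv+\int r_2w$. The $r_j$ are bounded and have bounded variation, and $r_2=0$ beyond $u_0$. Add a constant to the first coordinate of $r_1$ so that $L(h_c)=0$. This does not change $L$ on $\cH$.

Fix $u_0<m_1<m_2<\mu$. For a knot $m\in[m_1,m_2]$, let
\[
\cH^m=\{h\in\cH:\ v\text{ is a spline, and }w\text{ is a spline on }[0,m]\}.
\]
No restriction is placed on $w$ beyond $m$. Let $h^m=(b,v,w)$ be the $I$-orthogonal projection of $h_L$ on this closed subspace. Then
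\begin{equation}\label{normal}
I(h^m,\tilde h)=L(\tilde h)\qquad\text{for all }\tilde h\in\cH^m+\mathbb Rh_c .
\end{equation}
The set $\cL$ is indexed by finitely many points and compact intervals. On each interval, Theorem~\ref{t1} gives
\begin{equation}\label{holder}
\|h_{L_t}-h_{L_s}\|\lesssim|t-s|^{1/2}.
\end{equation}
Thus $\{h_L\}$ is compact. Splines approximate every element of $\cH$, so
\begin{equation}\label{conv}
\sup_{L,m}\|h^m-h_L\|\to0 .
\end{equation}

By \eqref{split} and \eqref{normal}, with $F_j=F_j[h^m]$ and $N=N[h^m]$,
\begin{equation}\label{blocks}
v=\Pi_1\{A^{-1}(r_1-F_1)\},\qquad w=\Pi_2\{(r_2-F_2)/\pi\}\ \text{ on }[0,m].
\end{equation}
On $(m,\mu)$ they give $\pi w+F_2=0$. This is a homogeneous Volterra equation for $\pi w+N$, and so
\begin{equation}\label{explicit}
\pi w=-N\quad\text{on }(m,\bar\mu].
\end{equation}
Both sides vanish beyond $\mu$. All bounds below are uniform in $L$ and $m$.

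\emph{Step 1: regularity away from zero.} By \eqref{tail}, $|J_0[h^m]|\lesssim\pi(\Lambda_0)^{-1/2}$. For $u>m$ the variable $t_u$ has bounded subdensity, so Cauchy--Schwarz gives $\langle|v|\rangle\lesssim\pi^{1/2}$. Hence \eqref{explicit} yields $|w|\lesssim\pi^{-1/2}$ on $(m,\mu)$. For $t$ bounded away from zero, it follows that
\[
E|w(\Lambda_0(t,\xi))|+E|J_0[h^m](t,\xi)|\lesssim\int_0^m|w|+E\,\pi(\Lambda_0(\tau,\xi))^{-1/2}\lesssim1 .
\]
So $F_1$ is bounded outside each neighborhood of zero. By \eqref{blocks} and local stability, so is $v$.

Since $t_u\asymp u$, \eqref{explicit} now gives $|w(u)|\lesssim1+\int_0^u|w|$ on $(m,\mu)$. By Gronwall's inequality, $w$ is bounded there. Thus $|h^m|_2\lesssim1$.

Lemma~\ref{l3}(i), \eqref{blocks} and local stability then show that, outside each neighborhood of zero, $w$ is bounded and $v$ has bounded variation. By Lemma~\ref{l3}(ii), $N$ is Lipschitz on $[m,\infty)$. For each $\xi$, the integrand defining $N$ has uniformly bounded variation on $[m,\infty)$ and vanishes beyond $\Lambda_0(\tau,\xi)$. Therefore
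\begin{equation}\label{tv}
\TV_{[u,\infty)}(N)+\TV_{[u,\infty)}(\pi)\lesssim\pi(u),\qquad u\ge m .
\end{equation}

\emph{Step 2: returning to the spline space.} Consider a cell $B$ with $\tilde B\subset(m,\bar\mu]$. Put $\pi_B=\sup_{\tilde B}\pi$ and $o_B=\osc_{\tilde B}N+\osc_{\tilde B}\pi$, so that $o_B\lesssim1/K_2$. Since $w$ is bounded, \eqref{explicit} gives $\pi_B\osc_{\tilde B}w\lesssim o_B$. Consequently
\[
\int_B(w-Qw)^2\pi\lesssim K_2^{-1}\,o_B\min\{1,(K_2\pi_B)^{-1}\}.
\]
The sets $\tilde B$ have bounded overlap, so \eqref{tv} gives $\sum_{B:\pi_B\le s}o_B\lesssim s$. Sum over the range $\pi_B\le1/K_2$ and the $O(\log n)$ dyadic ranges above it. Each range contributes $O(K_2^{-2})$, so the total is $O(\eta^2)$.

On cells with $\tilde B\subset[0,m]$ we have $Qw=w$. On the $O(1)$ remaining cells near $m$, the error is bounded. Let $\bar h=(\bar b,\bar v,\bar w)$ be the average of $h^m$ over all knots in $[m_1,m_2]$. The number of these knots is of order $K_2$, and each cell is near only $O(1)$ of them. The errors near the cut points therefore average to $O(1/K_2)$.

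Define $h_{n,L}=(\bar b,\bar v,Q\bar w)$. We have shown that
\begin{equation}\label{avg}
\|h_{n,L}-\bar h\|\lesssim\eta .
\end{equation}
Step 1 gives (i). Part (ii) follows from \eqref{conv}, \eqref{avg} and the fact that $h_L\mapsto\bar h$ is a linear contraction for $I$.

\emph{Step 3: the bias.} Fix $m$. Put $\zeta_1=\Pi_1\gamma_0-\gamma_0$ and $\zeta_2=(\Pi_2g_0-g_0)\one_{[0,m]}$. Then $k-(0,\zeta_1,\zeta_2)\in\cH^m+\mathbb Rh_c$. The errors $\zeta_1$ and $\zeta_2$ are orthogonal to splines under the weights $A$ and $\pi$. So \eqref{normal} and \eqref{split} give
\[
L(k)-I(h^m,k)=\int_0^\tau\zeta_1^T(r_1-F_1)\,dt+\int_0^m\zeta_2(r_2-F_2)\,du .
\]
For any $G$ of bounded variation, the same orthogonality gives
\[
\Big|\int\zeta_1^TG\Big|=\Big|\int\zeta_1^TA\{A^{-1}G-Q(A^{-1}G)\}\Big|\lesssim K_1^{-p_1-1}\{\|G\|_\infty+\TV(G)\}.
\]
Fix $s>1$ and take $G=r_1-F_1\one_{(s/K_1,\tau]}$. By Lemma~\ref{l3}(i) and Cauchy--Schwarz, $\|G\|_\infty+\TV(G)\lesssim(K_1/s)^{1/2}$ for large $n$. Bounding the integral of $\zeta_1^TF_1$ over $[0,s/K_1]$ directly, we obtain
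\[
\Big|\int\zeta_1^T(r_1-F_1)\Big|\lesssim K_1^{-p_1-1/2}\big\{s^{-1/2}+s^{1/2}\|F_1\|_{L_2[0,s/K_1]}\big\}.
\]
The last norm tends to zero uniformly, by \eqref{conv} and the compactness of $\{F_1[h_L]\}$ in $L_2$. Let $n\to\infty$ and then $s\to\infty$. By \eqref{rates}, the integral is $o(n^{-1/2})$.

The same argument treats $\zeta_2$, because $\pi$ is Lipschitz and bounded below on $[0,m_2]$. Averaging over $m$ gives $L(k)-I(\bar h,k)=o(n^{-1/2})$. By \eqref{avg}, replacing $\bar h$ with $h_{n,L}$ costs $O(\eta\delta)=o(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}

Let $k=\hat\theta-\theta_0$. Lemmas~\ref{l1}, \ref{l2} and \ref{l4} give
\begin{equation}\label{unif}
\sup_{L\in\cL}|L(k)-\Pn\dot l_0[h_{n,L}]|=o_p(n^{-1/2}).
\end{equation}
For fixed $L$, Lemma~\ref{l4}(ii) and Chebyshev's inequality allow us to replace $h_{n,L}$ by $h_L$. This proves the linear expansion and the convergence of finite-dimensional distributions.

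For tightness, take one of the intervals indexing $\cL$ and put $G_t=\dot l_0[h_{n,L_t}]$. Then $PG_t=0$ and $\|G_t\|_\infty\lesssim\sqrt K$. By Lemma~\ref{l4}(ii) and \eqref{holder}, $P(G_t-G_s)^2\lesssim|t-s|+\eta^2$. Since $K/n\lesssim\eta^2$, for $|t-s|\ge\eta^2$ we have
\[
E\{\sqrt n\,\Pn(G_t-G_s)\}^4\lesssim|t-s|^2+\frac Kn|t-s|\lesssim|t-s|^2 .
\]
By Kolmogorov's criterion, the linear interpolant of $\sqrt n\,\Pn G_t$ on a grid with mesh between $\eta^2$ and $2\eta^2$ is tight in the space of continuous functions. By \eqref{emp}, the process differs from this interpolant uniformly by $O_p\{\sqrt n(\delta\eta+\sqrt K\delta^2)\}=o_p(1)$. This proves weak convergence.

For smooth $h\in\cH$, the log hazard along $\theta_0+sh$ has a bounded continuous derivative in $s$. The path is therefore differentiable in quadratic mean, with score $\dot l_0[h]$. Such directions are dense in $\cH$. Scores for the censoring and covariate laws are orthogonal to integrals against $M$. Hence $\dot l_0[h_L]$ is the efficient influence function of $L\theta$. Efficiency of each coordinate, together with weak convergence to a tight limit, implies efficiency in $\ell^\infty(\cL)$ (van der Vaart, 1998, Theorem 25.48). This proves (i).

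For (ii), \eqref{rem} and \eqref{D} give, uniformly on $\{\Lambda_0\le u_0\}$,
\[
|\Lambda_{\hat\theta}-\Lambda_0-\dot\Lambda_0[k]|\lesssim\int_0^t\bar\psi^2ds+\delta\int_0^{u_0}D\,du=O_p(\varepsilon\delta).
\]
Here we used $|\bar\psi|\lesssim|k_b|+|k_v|+|k_w(\Lambda_0)|+\delta$ on this region. The Taylor remainders of $R_z(t)$ and $H(u)$ are $O_p(\delta^2)$. After integration by parts, the three linear terms are continuous linear functions of $(L(k))_{L\in\cL}$ in the uniform norm. Such maps preserve weak convergence and efficiency (van der Vaart, 1998, Theorem 25.47), as does $\Lambda\mapsto e^{-\Lambda}$.

Finally, \eqref{unif} and tightness were proved with weights as well. The difference between the weighted and unweighted estimators has influence function $(\omega-1)\dot l_0[h_L]$. This has the same covariance as $\dot l_0[h_L]$. It is uncorrelated with the unweighted influence functions and with those from independent weights. This proves (iii). \qed

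\subsection{Proof of Theorem \ref{t3}}

We give the argument for $\hat\gamma$. Let $k=\hat\theta-\theta_0$, and let $U'\subset(0,\tau)$ be a compact interval containing $U_1$ in its interior. Choose $t_1>\max U'$ in the definition of $|\cdot|_*$.

\emph{Step 1: the off-diagonal term is negligible.} By assumption we can choose $\Omega=n^\iota$ with $\max_j\nu_j-\nu_1<\iota<\nu_1/2$. For $t\in U'$, let $\chi_t$ be the sum of the B-splines whose supports meet $[t-1/\Omega,t+1/\Omega]$, scaled to have integral one. Then
\[
\|\chi_t\|_\infty+\TV(\chi_t)\lesssim\Omega,\qquad \|\chi_t\|_2\lesssim\sqrt\Omega,
\]
and there are only $O(K_1)$ different such functions. Take $h=(0,\chi_te_j,0)$. Lemma~\ref{l2} and \eqref{emp} with $d=1$ give $I(k,h)=O_p(\sqrt{\Omega\log n/n})$, uniformly in $t$.

Theorem~\ref{t2} and integration by parts give $\int\chi_tAk_v=O_p(\Omega/\sqrt n)$. Lemma~\ref{l3}(iii) gives $|F_1[k](t)-\int\chi_tF_1[k]|=O_p(\delta/\sqrt\Omega)$. By \eqref{split} and the choice of $\iota$,
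\begin{equation}\label{off}
\sup_{U'}|F_1[k]|=O_p\big(\Omega/\sqrt n+\delta/\sqrt\Omega\big)=O_p\big(n^{-c}\sqrt{K_1/n}\big).
\end{equation}

\emph{Step 2: the expansion.} For $t\in U_1$, let $v_t$ be $\cK_1(\cdot,t)e_j$ with the B-spline terms not supported in $U'$ removed. By \eqref{decay}, the removed part is exponentially small, $\|v_t\|_1\lesssim1$, and $h=(0,v_t,0)$ has $|h|_*\lesssim\sqrt{K_1}$. Since $\Pi_1\hat\gamma=\hat\gamma$, the integral $\int v_t^TAk_v$ equals the $j$th coordinate of $(\hat\gamma-\Pi_1\gamma_0)(t)$, up to an exponentially small error.

Lemma~\ref{l2}, \eqref{split}, \eqref{off} and \eqref{rates} give
\[
\int v_t^TAk_v=\Pn\int Z^Tv_t\,dM+\Pn\int q_0'(\Lambda_0)J_0[h]\,dM+O_p\big(n^{-c}\sqrt{K_1/n}\big).
\]
The integrand of the second term on the right is bounded, and is Lipschitz in $t$ with a constant polynomial in $n$. By \eqref{emp} with $d=1$, that term is uniformly $O_p(\sqrt{\log n/n})$. This proves the first expansion.

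For the second expansion, replace $A,F_1,K_1,\nu_1$ by $\pi,F_2,K_2,\nu_2$ and use directions $(0,0,w)$. Take $U'\subset(0,\lim m_n)$, and choose $u_0$ and $u_1$ beyond $\max U'$. Both steps then apply as written.

\emph{Step 3: normality.} By the martingale isometry and the reproducing property, the leading summands have variances $\cK_1(t,t)$ and $\cK_2(u,u)$. They are bounded by $O(K_1)$ and $O(K_2)$, so the Lindeberg condition follows from $K/n\to0$. Their covariance is at most a constant times
\[
\int|\cK_1(t,s)|\,E|\cK_2(u,\Lambda_0(s,\xi))|\,ds .
\]
For $s\ge t/2$, the variable $\Lambda_0(s,\xi)$ has bounded density, so this part of the integral is $O(1)$ by \eqref{decay}. The rest is exponentially small. The covariance is thus $o(\sqrt{K_1K_2})$, and the joint normal limit follows. Finally, $K_j^{-p_j}=o(\sqrt{K_j/n})$ when $\nu_j>1/(2p_j+1)$, which proves the last assertion. \qed

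\end{document}
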